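# The Price of Strong Convexity in Contractive Markov Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A strongly convex variational objective makes inference stable, and the resulting learning guarantees improve with the modulus of convexity [10, 15]. London, Huang and Getoor [9] gave two routes to a modulus that does not shrink with the model. The first applies to trees of degree at most $\Delta$ whose contraction coefficients are below $1/\Delta$. The second adjusts the counting numbers of the entropy and can reach any prescribed modulus. They point out that a larger modulus may cost accuracy, and leave that cost unquantified. We measure it as follows.

**Definition 1.** A *surrogate* for the negative entropy on an $n$-node graph is a lower semicontinuous real function $R$ on the marginal polytope or its local relaxation. It does not depend on the potentials $\theta$. It is *$\kappa$-strongly convex* if $R-\frac{\kappa}{2}\|\cdot\|_2^2$ is convex, and it then outputs $\mu_R(\theta)\triangleq\arg\max_\nu\ \theta\cdot\nu-R(\nu)$. Its *error* on a class of models is the supremum over that class of $\|\mu_R(\theta)-\mu(\theta)\|_2/\sqrt n$, where $\mu(\theta)$ holds the true node and edge marginals.

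We determine the largest size-independent modulus that is compatible with error $\varepsilon$. Fix a degree bound $\Delta=b+1\ge3$, a number of labels $k$, and $\vartheta\in(0,1)$. Let

$$\gamma\triangleq\max\Big\{0,\ \frac{\log(b\vartheta^2)}{\log(1/\vartheta)}\Big\}.$$

For tree models with contraction at most $\vartheta$, the best modulus has the following order as $\varepsilon\to0$.

| | $b\vartheta^2<1$ | $b\vartheta^2=1$ | $b\vartheta^2>1$ |
|---|---|---|---|
| Any surrogate ($k\ge2$) | $1$ | $1/\log^2(1/\varepsilon)$ | $\varepsilon^{\gamma}$ |
| Counting numbers ($k\ge3$) | $\varepsilon$ | $\varepsilon$, up to logarithms | $\varepsilon^{1+\gamma}$, up to a logarithm |

Below the threshold $\vartheta=1/\sqrt{\Delta-1}$, a constant modulus on the whole polytope is available with no error at all. At or above the threshold, every constant modulus forces a positive error. With three or more labels, *counting numbers lose a further factor of $\varepsilon$ in every regime*, up to logarithms, however they are optimized. We also find the optimal modulus for Ising models with bounded couplings on bounded-degree graphs with cycles.

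The value $b\vartheta^2=1$ is the Kesten–Stigum threshold [6]. Shriver [14], extending Marton [11], showed that it governs concentration for contracting tree models, and the subcritical case of our Lemma 3 is a variant of his inequality. Those results concern the exact distribution. The sequel [10] to [9] studies strongly convex counting numbers experimentally, and Samakhoana and Grimmer [13] find optimal smoothings of sublinear functions, with error measured in function value. To our knowledge, neither the rates above nor the suboptimality of counting numbers was known.

## 2 Background and Notation

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes and degrees at most $\Delta$. A finite vector $\theta$ of node and edge potentials defines $p_\theta(\mathbf y)=\exp(\theta\cdot\hat{\mathbf y}-\Phi(\theta))$, where $\hat{\mathbf y}$ stacks the indicators of the node and edge states. For $\nu$ in the marginal polytope $\mathcal M$, let $H(\nu)$ be the largest entropy of a distribution with marginals $\nu$. The variational principle [16] states that

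$$D_\theta(\nu)\triangleq\Phi(\theta)-\theta\cdot\nu-H(\nu)\ge0, \tag{1}$$

with equality at $\nu=\mu(\theta)$. On a tree, $\mathcal M$ equals the local polytope. There $D_\theta(\nu)=\mathrm{KL}(q\,\|\,p_\theta)$, where $q$ is the Markov distribution on the tree with marginals $\nu$.

We write $\|\cdot\|$ for the 2-norm and TV for half the 1-norm distance. The following is the contraction condition of [9].

**Definition 2.** A model is *$\vartheta$-contractive* if $\mathrm{TV}\big(p_\theta(Y_u\mid Y_v=y),\,p_\theta(Y_u\mid Y_v=y')\big)\le\vartheta$ for every ordered pair of adjacent nodes $u,v$ and all labels $y,y'$.

Let $\kappa^\star(\varepsilon)$ be the supremum of those $\kappa$ for which every tree of degree at most $\Delta$ has a $\kappa$-strongly convex surrogate with error at most $\varepsilon$ on its $\vartheta$-contractive models. Throughout, $\varepsilon$ is sufficiently small. Implied constants, and constants written $C$, depend only on $\Delta$, $\vartheta$ and $k$.

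An *Ising model* has spins $\sigma_v\in\{\pm1\}$ and density proportional to $\exp(\sum_{\{u,v\}\in\mathcal E}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v)$. Its magnetizations are $m_v\triangleq\mathbb E\sigma_v$.

## 3 Tree Entropies

The proof of [9, Proposition 1] bounds the curvature of $-H$ at the marginals of contractive models. On all of $\mathcal M$, the modulus of a negative tree entropy is at most $3/n$ (see Lemma 2 below). A constant global modulus therefore requires changing the entropy somewhere. We lower $-H$ as little as possible.

**Definition 3.** The *envelope* $R_\kappa$ is the pointwise supremum of all functions of the form $\frac\kappa2\|\nu\|^2+(\text{affine function of }\nu)$ that lie below $-H$ on $\mathcal M$.

This is a standard operation, dual to Zhang's upper compensated convex transform [19]. By construction, $R_\kappa$ is a $\kappa$-strongly convex surrogate with $R_\kappa\le-H$. Its error is controlled by a transport inequality with additive slack.

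**Lemma 1.** *Let $\eta\ge 0$. On any graph, if $\|\nu-\mu(\theta)\|^2\le\frac2\kappa D_\theta(\nu)+\eta^2$ for all $\nu\in\mathcal M$, then $\|\mu_{R_\kappa}(\theta)-\mu(\theta)\|\le\eta$.*

The definition of $R_\kappa$ does not involve $\vartheta$, yet the envelope is optimal for every $\vartheta$.

**Proposition 1.** *For $\Delta\ge3$, $k\ge2$ and $\vartheta\in(0,1)$,*

$$\kappa^\star(\varepsilon)=\begin{cases}\Theta(1)&\text{if }b\vartheta^2<1,\\ \Theta\big(1/\log^{2}(1/\varepsilon)\big)&\text{if }b\vartheta^2=1,\\ \Theta(\varepsilon^\gamma)&\text{if }b\vartheta^2>1.\end{cases}$$

*The envelope attains all three rates. In the first case, it has zero error at $\kappa_0\triangleq(1-\vartheta\sqrt b)^2/(7b)$.*

The upper bounds on $\kappa^\star$ use only that $\mu_R$ is $(1/\kappa)$-Lipschitz. They therefore constrain every stable inference method, variational or not.

The exact case carries over to tree-reweighting [17].

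**Corollary 1.** *Let $b\vartheta^2<1$. Let $\rho$ be a distribution on the spanning trees of $G$ under which each edge has probability at least $\rho^\star>0$, and let $R^T_{\kappa_0}$ be the envelope on the tree $T$. Then $R\triangleq\sum_T\rho(T)R^T_{\kappa_0}$ is $(\rho^\star\kappa_0)$-strongly convex on the whole local polytope. It outputs the tree-reweighted pseudomarginals whenever these are positive and their edge conditionals have contraction at most $\vartheta$.*

The proofs are in Appendix A.

## 4 Counting Numbers

A counting number surrogate is $-H^{\mathbf c}$, where

$$H^{\mathbf c}(\nu)\triangleq\sum_{v\in\mathcal V}c_vH_v(\nu_v)+\sum_{e\in\mathcal E}c_eH_e(\nu_e)$$

combines the node and edge entropies with arbitrary real coefficients. Heskes [2] gave sufficient conditions for convexity. Meshi et al. [12] optimized $\mathbf c$ under these conditions, and [9, 10] added constraints that enforce a modulus. Define $\kappa^{\mathbf c}(\varepsilon)$ in the same way as $\kappa^\star(\varepsilon)$, but allowing only counting number surrogates.

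We start from a quantitative form of Loh and Wibisono's necessary condition for convexity [8]. Let $a_v\triangleq c_v+\sum_{e\ni v}c_e$. The exact tree entropy has $a_v=c_e=1$.

**Lemma 2.** *If $-H^{\mathbf c}$ is $\kappa$-strongly convex on the local polytope, with $\kappa>0$, then every $c_e$ is positive, and every $S\subseteq\mathcal V$ satisfies*

$$\sum_{v\in S}a_v-\sum_{e\subseteq S}c_e\ge\frac{\kappa|S|}{3}.$$

Hence every subtree with at least $6/\kappa$ nodes contains a total deviation of at least one from the exact counting numbers. We construct a contractive model in which these deviations, whatever their signs, act as an external field that exactly cancels the true one. The surrogate then reports no magnetization, while the true field accumulates up the tree.

**Proposition 2.** *For $\Delta\ge3$, $k\ge3$ and $\vartheta\in(0,1)$,*

$$\frac{\varepsilon^{1+\gamma}}{C\log^{j}(1/\varepsilon)}\le\kappa^{\mathbf c}(\varepsilon)\le C\varepsilon^{1+\gamma},$$

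*where $j=0$ if $b\vartheta^2<1$, $j=3$ if $b\vartheta^2=1$, and $j=1$ if $b\vartheta^2>1$. The lower bound is attained by $c_v=1-\deg(v)+\kappa$ and $c_e=1+\kappa$.*

The proof is in Appendix B. In the setting $\vartheta<1/\Delta$ of [9], with $k\ge3$ and small $\kappa$, the best counting numbers have worst-case error $\Theta(\kappa)$, while the envelope has none. For an example above the threshold, take $\Delta=5$ and $\vartheta=1/\sqrt2$. The best modulus then has order $\varepsilon^2$, and counting numbers achieve only $O(\varepsilon^3)$.

## 5 Graphs with Cycles

Now consider all graphs of degree at most $\Delta$, with $k=2$. Take the class of Ising models with arbitrary fields and $\tanh|J_e|\le\vartheta$ on every edge. Let $\kappa^{\mathrm{Is}}(\varepsilon)$ be the analogue of $\kappa^\star(\varepsilon)$, set to zero if no positive modulus works. The transition moves to the uniqueness threshold and becomes abrupt.

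**Proposition 3.** *For $\Delta\ge3$, $\vartheta\in(0,1)$ and sufficiently small $\varepsilon$,*

$$\kappa^{\mathrm{Is}}(\varepsilon)=\begin{cases}\Theta(1)&\text{if }b\vartheta<1,\\ \Theta(\varepsilon^2)&\text{if }b\vartheta=1,\\ 0&\text{if }b\vartheta>1.\end{cases}$$

*The envelope on $\mathcal M$ attains the first two rates, the first with zero error.*

The outer cases follow from familiar facts about correlation decay [18] and spontaneous magnetization. The critical case reflects the cube-root response of a critical model to a small field. Related recent estimates include bounds for uniformly small fields in the hard-core model [3] and $O(\sqrt n)$ influence bounds for ferromagnets [20]. We need a 2-norm bound for arbitrary perturbations of both fields and couplings, which we prove in Appendix C.

## 6 Conclusion

We found the optimal trade-off between modulus and marginal error, up to constants, for contractive models on bounded-degree trees and for bounded-degree Ising models with bounded couplings. On trees with at least three labels, counting numbers miss the optimum by a factor of $\varepsilon$, up to logarithms. We have not closed the logarithmic gaps in Proposition 2, and its upper bound is not proved for binary labels. We also make no claim about the cost of computing the envelope. It would be useful to know whether a sum of node and edge terms can match it.

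## A Proof of Proposition 1

### A.1 The envelope

**Proof** [Lemma 1] Write $\mu=\mu(\theta)$ and $\hat\mu=\mu_{R_\kappa}(\theta)$. By hypothesis, the quadratic

$$Q(\nu)\triangleq\theta\cdot\nu-\Phi(\theta)+\tfrac\kappa2\big(\|\nu-\mu\|^2-\eta^2\big)$$

lies below $-H$. Hence $Q\le R_\kappa\le-H$, and

$$\Phi(\theta)=\theta\cdot\mu+H(\mu)\le\theta\cdot\mu-R_\kappa(\mu)\le\theta\cdot\hat\mu-R_\kappa(\hat\mu)\le\Phi(\theta)-\tfrac\kappa2\big(\|\hat\mu-\mu\|^2-\eta^2\big).\qquad\blacksquare$$

We verify the hypothesis by Marton's method [11], stopped after $r$ generations. Let $A_r\triangleq\sum_{j=0}^{r-1}(\vartheta\sqrt b)^j$.

**Lemma 3.** *For a $\vartheta$-contractive model on a tree of degree at most $\Delta$, every $\nu\in\mathcal M$ and every integer $r\ge1$,*

$$\|\nu-\mu(\theta)\|^2\le14b\,\big(A_r^2D_\theta(\nu)+\vartheta^{2r}n\big).$$

**Proof** Root the tree at a leaf, so that each node has at most $b$ children. Let $p=p_\theta$, and let $q$ be the Markov distribution with marginals $\nu$. For a node $v$ with parent $u$, define $s_v\ge0$ by

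$$s_v^2\triangleq\sum_yq_u(y)\,\mathrm{KL}\big(q(Y_v\mid Y_u=y)\,\|\,p(Y_v\mid Y_u=y)\big).$$

At the root, use the unconditional divergence. The chain rule gives $\|s\|^2=D_\theta(\nu)$.

Let $t_v\triangleq\mathrm{TV}(q_v,p_v)$. A Markov kernel whose rows are within TV distance $\vartheta$ of each other contracts TV by a factor $\vartheta$ [7, Lemma 2.1]. Together with the Pinsker and Jensen inequalities, this gives

$$t_v\le s_v+\vartheta t_u,\qquad \mathrm{TV}(q_{uv},p_{uv})\le s_v+t_u,$$

and $t_v\le s_v$ at the root.

Define the operator $P$ by $(Px)_v=x_{\mathrm{parent}(v)}$, with value $0$ at the root. Its norm is at most $\sqrt b$. Iterating the entrywise bound $t\le s+\vartheta Pt$, and using $t\le\mathbf 1$, gives $t\le\sum_{j<r}\vartheta^jP^js+\vartheta^r\mathbf 1$. Therefore

$$\|t\|\le B\triangleq A_r\|s\|+\vartheta^r\sqrt n,$$

and the vector of edge TV distances has norm at most $(1+\sqrt b)B$.

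The squared 2-norm distance between two distributions is at most twice their squared TV distance. Since $b\ge2$,

$$\|\nu-\mu(\theta)\|^2\le2\big(1+(1+\sqrt b)^2\big)B^2\le7bB^2\le14b\big(A_r^2\|s\|^2+\vartheta^{2r}n\big).\qquad\blacksquare$$

By Lemmas 1 and 3, the envelope with any $\kappa\le1/(7bA_r^2)$ has error at most $\sqrt{14b}\,\vartheta^r$. If $b\vartheta^2<1$, then $\kappa_0$ qualifies for every $r$, so its error is zero. Otherwise take the least $r$ with $\sqrt{14b}\,\vartheta^r\le\varepsilon$. If $b\vartheta^2=1$, then $A_r=r=O(\log(1/\varepsilon))$. If $b\vartheta^2>1$, then $A_r^2=O((b\vartheta^2)^r)=O(\varepsilon^{-\gamma})$. This proves the three lower bounds on $\kappa^\star$.

**Proof** [Corollary 1] Each coordinate occurs in trees of total weight at least $\rho^\star$, which gives the modulus. Let $\tau$ be the tree-reweighted pseudomarginals. Its restriction to each $T$ is the marginal vector of a $\vartheta$-contractive model on $T$. The inequalities $Q\le R^T_{\kappa_0}\le-H_T$, with $\eta=0$, show that $R^T_{\kappa_0}$ equals $-H_T$ at that point and lies above the tangent plane of $-H_T$ there.

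Averaging over $T$, we find that $R$ equals the negative tree-reweighted entropy at $\tau$ and lies above its tangent plane. The first-order optimality condition for $\tau$ then shows that $\tau$ maximizes $\theta\cdot\nu-R(\nu)$. ■

### A.2 Upper bounds on the modulus

We use two standard facts.

**Fact 1** (see [15]). *If $R$ is $\kappa$-strongly convex, then $\mu_R$ is $(1/\kappa)$-Lipschitz.*

Indeed, adding the strong concavity inequalities at the two maximizers gives $\kappa\|\mu_R(\theta)-\mu_R(\theta')\|^2\le(\theta-\theta')\cdot(\mu_R(\theta)-\mu_R(\theta'))$.

**Fact 2** (Griffiths' inequalities [5]). *In an Ising model with nonnegative couplings and fields, the products $\sigma_A=\prod_{v\in A}\sigma_v$ satisfy $\mathbb E\sigma_A\ge0$ and $\mathbb E[\sigma_A\sigma_B]\ge\mathbb E\sigma_A\,\mathbb E\sigma_B$. In particular, $\mathbb E\sigma_A$ is nondecreasing in each coupling and each field.*

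For the rest of this appendix, and in Appendix B, all couplings equal $J\triangleq\operatorname{atanh}\vartheta$. On a tree, such a model is $\vartheta$-contractive for any fields. This is because each contraction coefficient has the form $\frac12(\tanh(x+J)-\tanh(x-J))$, which is largest at $x=0$.

To obtain a model $\theta(h)$ with $k$ labels, give one label spin $+1$. Give the others spin $-1$ and an extra node potential $-\log(k-1)$. The law of the spins and the contraction coefficients are unchanged.

We have $\|\theta(h)-\theta(-h)\|=2\sqrt k\|h\|$. The probability of the $+1$ label at $v$ differs by $m_v$ between these two models. By Fact 1, any $\kappa$-strongly convex surrogate with error at most $\varepsilon$ therefore satisfies

$$\|m\|\le\frac{2\sqrt k\,\|h\|}{\kappa}+2\varepsilon\sqrt n. \tag{2}$$

The next lemma describes how a weak field is amplified. Let $T_r$ be the complete $b$-ary tree of height $r$. Its *bottom subtrees of height $\ell$* consist of a node at depth $r-\ell$ and all its descendants.

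**Lemma 4.** *Let $b\vartheta>1$ and $\alpha>0$. Let $h\ge0$ be a field on $T_r$ whose sum over each bottom subtree of height $\ell$ is at least $x$, where $(b\vartheta)^{r}b^{-\ell}\tanh x\ge\alpha$. Then $m_v\ge\alpha'\vartheta^r$ for all $v$, where $\alpha'>0$ depends only on $\alpha$ and $b\vartheta$.*

**Proof** Let $f(z)\triangleq\operatorname{atanh}(\vartheta\tanh z)$. Summing out the descendants of $u$ leaves the effective field

$$z_u=h_u+\sum_{v\text{ child of }u}f(z_v).$$

The root $o$ has $m_o=\tanh z_o$.

The $j$-fold iterate $f_j(z)=\operatorname{atanh}(\vartheta^j\tanh z)$ is concave on $[0,\infty)$ and satisfies $0\le f_j(z)\le z$. It is therefore subadditive. By induction, a node $u$ of height $j$ has $z_u\ge f_j(\text{total field in the subtree of }u)$. Writing $\zeta_j$ for the least $z_u$ at height $j$, we get $\zeta_\ell\ge\vartheta^\ell\tanh x$.

Next, $f(z)\ge\vartheta\tanh z\ge\vartheta z/\sqrt{1+z^2}$. Thus $\zeta_{j+1}^{-2}\le(b\vartheta)^{-2}(\zeta_j^{-2}+1)$ for $j\ge\ell$, and

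$$z_o^{-2}\le\alpha^{-2}+\frac1{(b\vartheta)^2-1}.$$

Finally, Fact 2 gives $m_v\ge\mathbb E[\sigma_v\sigma_o]\,m_o\ge\vartheta^rm_o$. ■

*Case $b\vartheta^2<1$.* Equation 2 on a single node with $h=1$ gives $\kappa=O(1)$.

*Case $b\vartheta^2>1$.* Put the field $(b\vartheta)^{-r}$ on each leaf of $T_r$. Lemma 4 applies with $\ell=0$ and $\alpha=1/2$, so Equation 2 gives

$$\alpha'\vartheta^r\le2\sqrt k\,(b\vartheta)^{-r}/\kappa+2\varepsilon.$$

Take the largest $r$ with $\alpha'\vartheta^r\ge4\varepsilon$. Then $\kappa=O((b\vartheta^2)^{-r})=O(\varepsilon^\gamma)$.

*Case $b\vartheta^2=1$.* On $T_r$, let $g_v\triangleq\vartheta^{\mathrm{depth}(v)}$ and $Z\triangleq\sum_vg_v\sigma_v$. Then $\|g\|^2=r+1$ and $|Z|\le n$. Let $\mathbb E_0$ denote expectation at zero field.

Under $\mathbb E_0$, the variables $\xi_o=\sigma_o$ and $\xi_v=\sigma_v-\vartheta\sigma_{\mathrm{parent}(v)}$ are orthogonal, with variances at least $1-\vartheta^2$. For $u$ at depth $i$, the coefficient of $\xi_u$ in $Z$ is $\sum_{j=0}^{r-i}b^j\vartheta^{i+2j}=\vartheta^i(r+1-i)$. There are $b^i$ such nodes, so

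$$\mathbb E_0Z^2\ge(1-\vartheta^2)\sum_{i=0}^r(r+1-i)^2\ge\frac{(1-\vartheta^2)(r+1)^3}{3}.$$

Apply the field $h=g/n$. By the spin-flip symmetry of $\mathbb E_0$,

$$\|g\|\,\|m\|\ge g\cdot m=\frac{\mathbb E_0[Z\sinh(Z/n)]}{\mathbb E_0[\cosh(Z/n)]}\ge\frac{\mathbb E_0Z^2}{n\cosh1}.$$

Since $3\cosh1<5$, Equation 2 yields

$$\frac{(1-\vartheta^2)(r+1)^2}{5}\le\frac{2\sqrt k}{\kappa}+2\varepsilon n^{3/2}.$$

Take the largest $r$ with $\varepsilon n^{3/2}\le1$. Then $r=\Theta(\log(1/\varepsilon))$ and $\kappa=O(r^{-2})$. This completes the proof of Proposition 1. ■

## B Proof of Proposition 2

**Proof** [Lemma 2] Vary one edge table while holding its uniform node marginals fixed. Along this line, $-H^{\mathbf c}$ equals $-c_eH_e$ plus a constant, so $c_e>0$.

Next take two deterministic labelings that differ exactly on $S$. Their marginal vectors are at squared distance at least $2|S|$, and $H^{\mathbf c}$ vanishes at both. At their midpoint,

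$$H^{\mathbf c}=\Big(\sum_{v\in S}c_v+\sum_{e\cap S\ne\emptyset}c_e\Big)\log2=\Big(\sum_{v\in S}a_v-\sum_{e\subseteq S}c_e\Big)\log2.$$

Strong convexity makes this at least $\frac\kappa8\cdot2|S|$. The claim follows since $4\log2<3$. ■

### B.1 A field that counting numbers cannot see

Identify the labels with $\{*\}\cup\mathbb Z_{k-1}$, and let $L\triangleq\log(k-1)$. Define $w$ on $\mathbb Z_{k-1}$ by $w(0)=1+\vartheta$, $w(1)=1-\vartheta$, and $w=1$ elsewhere. The assumption $k\ge3$ ensures that $L>0$ and that $w$ is well defined.

Let $U$ be the uniform distribution on $\mathbb Z_{k-1}$. For $c>0$, maximizing over distributions $\pi$ on $\mathbb Z_{k-1}$, set

$$\Lambda(c)\triangleq\max_\pi\big\{\mathbb E_\pi\log w-c\,\mathrm{KL}(\pi\,\|\,U)\big\}=c\log\mathbb E_U\,w^{1/c}.$$

The power mean inequality shows that $\Lambda$ is strictly decreasing. Also $\Lambda(1)=0$ and $\Lambda'(1)=-\mathbb E_U[w\log w]<0$. Hence there is a constant $\lambda_0>0$ with

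$$|\Lambda(c)|\ge\lambda_0\min\{1,|c-1|\}. \tag{3}$$

**Lemma 5.** *Let $-H^{\mathbf c}$ be strongly convex on a tree, let $F$ be a matching, and define*

$$g^F_v\triangleq\frac L2(a_v-1)+\frac14\sum_{e\in F:\,e\ni v}\Lambda(c_e).$$

*Let $m$ be the magnetizations of the Ising model with coupling $J$ and fields $h_v=|g^F_v|$. Then there is a $\vartheta$-contractive $k$-label model on which the output of $-H^{\mathbf c}$ is at distance at least $\|m\|/2$ from the true marginals.*

**Proof** Choose signs $o_v\in\{\pm1\}$ with $o_vg^F_v=-h_v$. Draw $\sigma$ from the Ising model, and let $I_v\triangleq(1+o_v\sigma_v)/2$. Given $\sigma$, generate labels by the following rules, with independent draws.

- If $I_v=0$, set $Y_v=*$.
- If $\{u,v\}\in F$ and $I_u=I_v=1$, draw $(Y_u,Y_v)\in\mathbb Z_{k-1}^2$ with probabilities $w(y_u-y_v)/(k-1)^2$. Each edge of $F$ has a fixed orientation for this purpose.
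- Draw every other $Y_v$ from $U$.

The labels determine the spins. Up to a constant, their log-probability is

$$J\sum_{\{u,v\}\in\mathcal E}\sigma_u\sigma_v+\sum_v(h_v\sigma_v-LI_v)+\sum_{\{u,v\}\in F}I_uI_v\log w(y_u-y_v),$$

where a term of the last sum is zero if either label is $*$. This is a pairwise model with finite potentials.

*The model is $\vartheta$-contractive.* For adjacent $u,v$, let $A=\Pr(I_u=1\mid I_v=1)$ and $B=\Pr(I_u=1\mid I_v=0)$, so that $|A-B|\le\vartheta$. Given all the spins, $Y_v$ is uniform among the labels that $I_v$ allows. Conditioning on $Y_v$ therefore affects the spins only through $I_v$.

If $\{u,v\}\notin F$, the contraction coefficient is $|A-B|$. Suppose that $\{u,v\}\in F$. Two conditioning labels in $\mathbb Z_{k-1}$ give TV distance at most $A\vartheta$, since $|w-1|\le\vartheta$. Comparing one such label with $*$ gives TV distance

$$\tfrac12|A-B|+\tfrac12\,\mathbb E_U|Aw-B|.$$

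In the expectation, the two terms with $w=1\pm\vartheta$ average to $\max\{|A-B|,A\vartheta\}$, and all other terms equal $|A-B|$. The distance is thus at most $\vartheta$.

*The surrogate's output is symmetric.* Call each edge of $F$, and each unmatched node, a *block*. Adding a common element of $\mathbb Z_{k-1}$ to the non-$*$ labels in one block preserves the variational objective. The maximizer is unique, so it is invariant under all such shifts.

An invariant $\nu$ is specified by two freely chosen ingredients. One is a locally consistent vector $\bar\nu$ of spin marginals. The other is, for each $e=\{u,v\}\in F$, the law $\pi_e$ of $Y_u-Y_v$ given $I_u=I_v=1$. Subject to these, the labels in each node or edge table are conditionally uniform. With expectations taken under $\bar\nu$,

$$H_v(\nu_v)=H_v(\bar\nu_v)+L\,\mathbb EI_v,$$

$$H_e(\nu_e)=H_e(\bar\nu_e)+L(\mathbb EI_u+\mathbb EI_v)-\mathbf 1_{e\in F}\,\mathbb E[I_uI_v]\,\mathrm{KL}(\pi_e\,\|\,U).$$

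Substitute these into the objective and maximize over each $\pi_e$, using $c_e>0$. The result is

$$H^{\mathbf c}(\bar\nu)+J\sum_{\{u,v\}\in\mathcal E}\mathbb E[\sigma_u\sigma_v]+\sum_v\big(h_v\mathbb E\sigma_v+L(a_v-1)\mathbb EI_v\big)+\sum_{e=\{u,v\}\in F}\Lambda(c_e)\,\mathbb E[I_uI_v].$$

After expanding $I_v=(1+o_v\sigma_v)/2$, the coefficient of $\mathbb E\sigma_v$ is $h_v+o_vg^F_v=0$. The expression is therefore unchanged when all spins are flipped. By uniqueness again, the maximizer has $\mathbb E\sigma_v=0$, which means that $\nu_v(*)=1/2$ for every $v$.

The true probability of $*$ at $v$ is $(1-o_vm_v)/2$, which proves the claim. ■

### B.2 The upper bound on the modulus

Suppose that every tree of degree at most $\Delta$ has $\kappa$-strongly convex counting numbers with error at most $\varepsilon$. It suffices to treat $\kappa\le1$, since a modulus can always be lowered. Let $\ell$ be the least integer with $b^\ell\ge6/\kappa$, so that $\kappa\le6b^{1-\ell}$. Consider the counting numbers for $T_r$, where $r\ge\ell$ is chosen below.

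Each bottom subtree $S$ of height $\ell$ has $|S|-1$ edges, and $|S|\ge6/\kappa$. Lemma 2 gives $\sum_{v\in S}(a_v-1)-\sum_{e\subseteq S}(c_e-1)\ge1$. Therefore

$$\sum_{v\in S}|a_v-1|+\sum_{e\subseteq S}\min\{1,|c_e-1|\}\ge1. \tag{4}$$

Partition the edges of $S$ into matchings $F_1,\dots,F_\Delta$. Let $F_0=\emptyset$ and $X\triangleq\max_{0\le i\le\Delta}\sum_{v\in S}|g_v^{F_i}|$. Then

$$\frac L2\sum_{v\in S}|a_v-1|\le X,\qquad\frac12\sum_{e\in F_i}|\Lambda(c_e)|=\sum_{v\in S}\big|g_v^{F_i}-g_v^{F_0}\big|\le2X.$$

Equations 3 and 4 now give $X\ge x\triangleq(2/L+4\Delta/\lambda_0)^{-1}$.

Choose a maximizing matching in each bottom subtree, and let $F$ be their union. The field $h=|g^F|$ sums to at least $x$ over each bottom subtree. By Lemma 5,

$$\varepsilon\ge\frac{\|m\|}{2\sqrt n}\ge\frac1{2n}\sum_vm_v. \tag{5}$$

If $b\vartheta^2\le1$, take $r=\ell$, so that $n=O(1/\kappa)$. Fact 2 gives $\sum_vm_v\ge\sum_v\tanh h_v\ge\tanh x$. Equation 5 then gives $\kappa=O(\varepsilon)$.

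If $b\vartheta^2>1$, take the least $r$ with $(b\vartheta)^r\ge b^\ell$. Then $r\ge\ell$, and Lemma 4 applies with $\alpha=\tanh x$. Equation 5 gives $\vartheta^r=O(\varepsilon)$. Since $b\vartheta=\vartheta^{-(1+\gamma)}$,

$$\kappa=O(b^{-\ell})=O\big((b\vartheta)^{-r}\big)=O(\varepsilon^{1+\gamma}).$$

### B.3 The lower bound on the modulus

Let $W\triangleq\sum_vH_v+\sum_eH_e$. The stated counting numbers give $-H^{\mathbf c}=-H-\kappa W$. As in [9, Proposition 2], this is $\kappa$-strongly convex, because $-H$ is convex and each negative local entropy is 1-strongly convex.

Fix a $\vartheta$-contractive model with marginals $\mu$. Let $\nu$ be the output, and let $D=D_\theta(\nu)$. Comparing the objective at $\nu$ and at $\mu$ gives

$$D\le\kappa\big(W(\nu)-W(\mu)\big). \tag{6}$$

We need two continuity bounds for the entropy.

**Lemma 6.** *Let $Q,Q'$ be distributions on at most $k^2$ points, and let $\delta\in(0,1]$.*

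*(i) If $\mathrm{TV}(Q,Q')\le\delta$, their entropies differ by at most $k^2\delta\log(\mathrm e/\delta)$.*

*(ii) If $\mathrm{KL}(Q\,\|\,Q')\le s^2$ and $\mathrm{TV}(Q,Q')\le\delta s$, their entropies differ by at most $k^2s\,\delta\log(4\mathrm e/\delta^2)$.*

**Proof** Let $x\ne y$ be the two probabilities of one point, with $d=|x-y|$ and $M=\max\{x,y\}$. The function $\phi(t)=-t\log t$ is concave, vanishes at $0$, and has slope at least $-1$ on $[0,1]$. Hence $-d\le\phi(M)-\phi(M-d)\le d\log(1/M)$, and so $|\phi(x)-\phi(y)|\le d\log(\mathrm e/M)$.

For (i), use $M\ge d$ and the monotonicity of $d\log(\mathrm e/d)$ on $(0,1]$. For (ii), the Hellinger lower bound on KL gives $s^2\ge(\sqrt x-\sqrt y)^2\ge d^2/(4M)$. The difference is thus at most $d\log(4\mathrm es^2/d^2)$. This increases in $d$ on $(0,s]$, and $d\le\delta s$. Summing over the points proves both claims. ■

Use $p$, $q$, $s$ and $P$ from the proof of Lemma 3. Fix a node $v=v_0$ with successive ancestors $v_1,\dots,v_d$. Let $\beta$ be either $v$ or the edge from $v$ to its parent.

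Generate the path from the root to $v$ using the conditionals of $q$ at $v_d,\dots,v_j$ and those of $p$ at $v_{j-1},\dots,v_0$. Let $Q_j$ be the resulting law of $Y_\beta$. Thus $Q_0=q_\beta$, and we set $Q_j=p_\beta$ for $j>d$.

For $j\le d$, the chains defining $Q_j$ and $Q_{j+1}$ differ only in the step that generates $v_j$, and their divergence is $s_{v_j}^2$. Data processing, Pinsker's inequality and contraction from $v_j$ down to $v_1$ give

$$\mathrm{KL}(Q_j\,\|\,Q_{j+1})\le s_{v_j}^2,\qquad\mathrm{TV}(Q_j,Q_{j+1})\le\vartheta^{\max\{j-1,0\}}s_{v_j}.$$

Contraction also gives $\mathrm{TV}(Q_r,p_\beta)\le\vartheta^{r-1}$ for every $r\ge1$. Telescoping with Lemma 6,

$$|H_\beta(q_\beta)-H_\beta(p_\beta)|\le C\sum_{j<r}(j+1)\vartheta^j(P^js)_v+Cr\vartheta^r.$$

Let $B_r\triangleq\sum_{j<r}(j+1)(\vartheta\sqrt b)^j$. Summing over $\beta$ and applying Cauchy–Schwarz gives

$$W(\nu)-W(\mu)\le C\big(B_r\sqrt{nD}+nr\vartheta^r\big).$$

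With Equation 6, this yields $D/n\le C(\kappa^2B_r^2+\kappa r\vartheta^r)$. By Lemma 3,

$$\frac{\|\nu-\mu\|^2}{n}\le C\big(\kappa^2A_r^2B_r^2+\kappa rA_r^2\vartheta^r+\vartheta^{2r}\big).$$

If $b\vartheta^2<1$, then $A_r$ and $B_r$ are bounded, and letting $r\to\infty$ shows that the error is $O(\kappa)$.

Otherwise, $B_r\le rA_r$ bounds the error by $C(\kappa rA_r^2+\vartheta^r)$. Take the least $r$ with $C\vartheta^r\le\varepsilon/2$, and set $\kappa=\varepsilon/(2CrA_r^2)$. The quantity $rA_r^2$ is $O(\log^3(1/\varepsilon))$ at the threshold and $O(\varepsilon^{-\gamma}\log(1/\varepsilon))$ above it. This completes the proof of Proposition 2. ■

## C Proof of Proposition 3

### C.1 Upper bounds on the modulus

Equation 2 holds on any graph for the present class. A single node again gives $\kappa=O(1)$.

There are $\Delta$-regular graphs of arbitrarily large girth [1]. Once the girth is large enough, every node is the root of a subgraph isomorphic to $T_r$. Give such a graph the coupling $\operatorname{atanh}\vartheta$ and a uniform field $x>0$. By Fact 2, every $m_v$ is at least $\tanh z_r$, where $z_0=x$ and $z_{j+1}=x+bf(z_j)$.

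The sequence $z_j$ increases to a finite limit $z>0$. Letting $r\to\infty$ in the recursion and in Equation 2 gives

$$z\ge x+b\vartheta\tanh z,\qquad\tanh z\le2\sqrt2\,x/\kappa+2\varepsilon.$$

If $b\vartheta>1$, the first inequality bounds $z$ away from zero, uniformly in $x$. For small $\varepsilon$, letting $x\to0$ contradicts the second inequality for every $\kappa>0$.

If $b\vartheta=1$, then $x\le z-\tanh z\le z^3/3$. Choose $x=(4\varepsilon)^3/3$. Then $\tanh z\ge\tanh(4\varepsilon)\ge3\varepsilon$, so $\kappa\le2\sqrt2\,x/\varepsilon=O(\varepsilon^2)$.

### C.2 Lower bounds on the modulus

**Fact 3** (Weitz [18]; see also [4]). *The marginal of a node $v$ in an Ising model equals the root marginal on the tree of self-avoiding walks from $v$. The nodes and edges of this tree inherit their fields and couplings from $G$. A walk that closes a cycle ends in a leaf whose spin is pinned, by a rule that does not depend on the fields or couplings.*

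Assume $b\vartheta\le1$, so that $\vartheta\le1/2$. For a coupling $J$, let $f_J(z)\triangleq\operatorname{atanh}(\tanh J\tanh z)$. This function is 1-Lipschitz in $J$, including at $z=\pm\infty$. If $\tanh|J|\le\vartheta$, then

$$|f_J'(z)|\le\frac{\vartheta}{1+(1-\vartheta^2)\sinh^2z}\le\frac{\vartheta}{1+\frac34z^2}.$$

Fix $\delta\in[0,1/2]$. The last bound is at most $\vartheta$ everywhere, and at most $\vartheta(1-\delta)$ when $|z|\ge2\sqrt\delta$. Hence

$$|f_J(z)-f_J(z')|\le\vartheta(1-\delta)|z-z'|+4\vartheta\delta^{3/2}. \tag{7}$$

Suppose that $\omega\triangleq1-b\vartheta(1-\delta)$ is positive. Let $\theta$ be in the class, and let $\lambda$ be an arbitrary perturbation. We do not require $\theta+\lambda$ to be in the class. Write $(h,J)$ and $(h',J')$ for the Ising parameters of the two models, and set

$$g_u\triangleq|h_u-h_u'|+\sum_{e\ni u}|J_e-J_e'|.$$

These parameters are local linear functions of the potentials, so $\|g\|\le C\|\lambda\|$.

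On the tree of Fact 3, the effective fields obey $z_u=h_u+\sum_{u'}f_{J_{uu'}}(z_{u'})$, where the sum is over the children of $u$. Pinned leaves have the same infinite field in both models. By Equation 7, every unpinned $u$ satisfies

$$|z_u-z_u'|\le g_u+C\delta^{3/2}+\vartheta(1-\delta)\sum_{u'\text{ unpinned child of }u}|z_{u'}-z_{u'}'|.$$

Let $N_j(v,u)$ count the self-avoiding paths of length $j$ from $v$ to $u$. Unrolling the recursion gives $|m_v-m_v'|\le y_v$, where

$$y\triangleq\sum_{j\ge0}\big(\vartheta(1-\delta)\big)^jN_j\big(g+C\delta^{3/2}\mathbf 1\big).$$

Each $N_j$ is symmetric and nonnegative, with row sums at most $2b^j$. Its operator norm is thus at most $2b^j$, and $\|y\|\le\frac2\omega(\|g\|+C\delta^{3/2}\sqrt n)$.

Conditioning on a spin $\sigma_u$ deletes $u$ and absorbs its couplings into the neighboring fields. This increases no entry of $g$ or of $N_j$, so the conditional magnetizations at $v$ also differ by at most $y_v$. Writing $p(\sigma_u,\sigma_v)=p(\sigma_u)\,p(\sigma_v\mid\sigma_u)$, we see that each entry of an edge marginal changes by at most $y_u+y_v$. Altogether,

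$$\|\mu(\theta+\lambda)-\mu(\theta)\|\le K\|\lambda\|+E,\qquad K\triangleq\frac C\omega,\quad E\triangleq\frac{C\delta^{3/2}\sqrt n}{\omega}.$$

Since $\nabla\Phi=\mu$, integration gives

$$\Phi(\theta+\lambda)\le\Phi(\theta)+\lambda\cdot\mu(\theta)+\tfrac K2\|\lambda\|^2+E\|\lambda\|.$$

Apply Equation 1 at $\theta+\lambda$. For every $\nu\in\mathcal M$,

$$D_\theta(\nu)\ge\sup_\lambda\Big\{\lambda\cdot(\nu-\mu(\theta))-\tfrac K2\|\lambda\|^2-E\|\lambda\|\Big\}=\frac{\big(\|\nu-\mu(\theta)\|-E\big)_+^2}{2K}.$$

Thus $\|\nu-\mu(\theta)\|^2\le4KD_\theta(\nu)+2E^2$. By Lemma 1, the envelope with $\kappa=1/(2K)=\Omega(\omega)$ has error $O(\delta^{3/2}/\omega)$.

If $b\vartheta<1$, take $\delta=0$, which gives a constant modulus and zero error. If $b\vartheta=1$, then $\omega=\delta$. Taking $\delta$ to be a small constant multiple of $\varepsilon^2$ gives modulus $\Omega(\varepsilon^2)$ and error at most $\varepsilon$. ■
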